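\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}

\title{\bf An Elementary Proof of the Quantitative Two-dimensional Gaussian Product Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hu, Zhao and Zhou derived quantitative forms of the two-dimensional Gaussian product inequality, and of its opposite, from a chain of hypergeometric identities. We give a short proof that needs only calculus. Let $(X_1,X_2)$ be a centered Gaussian vector with unit variances and correlation coefficient $\rho$, where $0<|\rho|<1$, and let $m_s=\E[|X_1|^s]\in(0,\infty]$. We show that for all $\alpha_1,\alpha_2>-1$,
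$$
\E[|X_1|^{\alpha_1}|X_2|^{\alpha_2}]-\E[|X_1|^{\alpha_1}]\E[|X_2|^{\alpha_2}]
=\tfrac12\alpha_1\alpha_2\rho^2\,\theta,
$$
where $\theta$ lies between $m_{\alpha_1}m_{\alpha_2}$ and $m_{\alpha_1+\alpha_2-2}$. After scaling, this gives both of their theorems with the same constants. Integration by parts expresses $\theta$ through pairs of identically distributed random variables. The two bounds come from comparing such a pair with an independent pair and with an equal pair.
\end{abstract}

\noindent {\it MSC:} Primary 60E15; secondary 62H12

\noindent {\it Keywords:} Gaussian product inequality, Quantitative inequality, Integration by parts, Symmetrization.

\section{Introduction}

For a centered Gaussian vector $(X_1,\ldots,X_d)$ and positive exponents $\alpha_1,\ldots,\alpha_d$, the Gaussian product inequality (GPI) reads
\begin{equation}\label{gpi}
\E\left[\prod_{j=1}^d|X_j|^{\alpha_j}\right]\ge\prod_{j=1}^d\E\left[|X_j|^{\alpha_j}\right].
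\end{equation}
Frenkel \cite{F08} proved it when every exponent is $2$, and Li and Wei \cite{LW12} conjectured the general form. For $d=3$ and even exponents, Lan et al.\ \cite{LHW20} treated the case of two equal exponents, and Herry et al.\ \cite{HMP22} removed that restriction. A proof of \eqref{gpi} in full appears in a recent preprint of Ouimet and Greaves \cite{OG26}.

The case $d=2$ goes back to Karlin and Rinott \cite{KR81}, who showed that $(|X_1|,|X_2|)$ has a density that is totally positive of order two (TP$_2$) whenever $(X_1,X_2)$ is non-degenerate. Wei \cite{W14} proved \eqref{gpi} for exponents in $(-1,0)$. Russell and Sun \cite{RS22} found that the two-dimensional inequality is reversed when $-1<\alpha_1<0<\alpha_2$.

Prompted by the quantitative correlation inequalities of De et al.\ \cite{DNS20}, Hu, Zhao and Zhou \cite{HZZ23} bounded the difference between the two sides of \eqref{gpi}, for $d=2$, by explicit multiples of the squared correlation. Their proof is the only earlier one known to us. It uses Nabeya's moment formula \cite{N51}, an integral representation of ${}_3F_2$, the differentiation formula for ${}_2F_1$, Euler's transformation and Gauss's summation theorem. With these they show that a certain hypergeometric function is monotone, and they evaluate it at the endpoints.

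This note obtains the same bounds without those five results and without the monotonicity. We observe that the odd part of the Gaussian density, multiplied by $xy$ and normalized, is a symmetric probability density on the positive quadrant whose marginals do not depend on the correlation. The derivative of $\E[|X_1|^{\alpha_1}|X_2|^{\alpha_2}]$ in the correlation is a multiple of a mixed moment of this density. Two symmetrizations then bound that moment on both sides, for all exponents greater than $-1$ at once.

The tools are classical, and we prove them in the form needed. Differentiation in the correlation is the method of Plackett \cite{P54} and Price \cite{P58}. One symmetrization is the two-term rearrangement inequality. The other is the usual proof that increasing functions are positively correlated under a TP$_2$ density (cf.\ Lehmann \cite{L66}). We apply it to the odd part of the Gaussian density, whereas \cite{KR81} concerns the even part. Bonnefont et al.\ \cite[Section 3]{BHS23} used a similar scheme for two convex functions of one random variable: they pass to derivatives and then use a TP$_2$ kernel. A link with Royen's argument \cite{R14} is described in Remark \ref{rem-compare}.

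Section 2 states the two-sided estimate and the two theorems of \cite{HZZ23} that it contains. The proofs occupy Section 3, and Section 4 closes with three remarks.

\section{Main results}

Let $(X_1,X_2)$ be a centered Gaussian vector with standard deviations $\sigma_1,\sigma_2>0$ and correlation coefficient $\rho$. For $\alpha_1,\alpha_2>-1$, put
$$
\Delta:=\E[|X_1|^{\alpha_1}|X_2|^{\alpha_2}]-\E[|X_1|^{\alpha_1}]\E[|X_2|^{\alpha_2}],
\qquad
\kappa:=\tfrac12\alpha_1\alpha_2\sigma_1^{\alpha_1}\sigma_2^{\alpha_2}\rho^2.
$$
Both quantities vanish when $\rho=0$. Let $Z$ be a standard Gaussian variable, let $\varphi$ be its density, and set $m_s:=\E[|Z|^s]$. Thus $m_s=+\infty$ for $s\le-1$, and the substitution $t=x^2/2$ gives
\begin{equation}\label{ms}
m_s=2\int_0^\infty x^s\varphi(x)\,dx=\frac{2^{s/2}}{\sqrt\pi}\,\Gamma\left(\frac{s+1}{2}\right),\qquad s>-1.
\end{equation}

\begin{thm}\label{main}
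Let $0<|\rho|<1$ and $\alpha_1,\alpha_2>-1$. Then $\Delta=\kappa\theta$ for a number $\theta\in(0,\infty)$ such that
\begin{align}
m_{\alpha_1}m_{\alpha_2}\le\theta\le m_{\alpha_1+\alpha_2-2}
&\qquad\text{if }(\alpha_1-2)(\alpha_2-2)\ge0,\label{same}\\
m_{\alpha_1+\alpha_2-2}\le\theta\le m_{\alpha_1}m_{\alpha_2}
&\qquad\text{if }(\alpha_1-2)(\alpha_2-2)<0.\label{mixed}
\end{align}
\end{thm}

For exponents of the same sign, the lower bounds on $\theta$ give the main theorem of Hu, Zhao and Zhou.

\begin{cor}[{\cite[Theorem 2.1]{HZZ23}}]\label{cor-1}
Let $|\rho|<1$, and let $\alpha_1,\alpha_2$ both lie in $(-1,0)$ or both lie in $(0,\infty)$. Then $\Delta\ge f\ge0$, where
$$
f:=2^{\frac{\alpha_1+\alpha_2}{2}}\alpha_1\alpha_2\sigma_1^{\alpha_1}\sigma_2^{\alpha_2}\rho^2\times
\begin{cases}
\frac{1}{2\pi}\,\Gamma\left(\frac{\alpha_1+1}{2}\right)\Gamma\left(\frac{\alpha_2+1}{2}\right)
&\text{if }(\alpha_1-2)(\alpha_2-2)\ge0,\\[6pt]
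\frac{1}{4\sqrt\pi}\,\Gamma\left(\frac{\alpha_1+\alpha_2-1}{2}\right)
&\text{if }(\alpha_1-2)(\alpha_2-2)<0.
\end{cases}
$$
Moreover, $f>0$ if $\rho\ne0$.
\end{cor}

The first case covers the ranges $-1<\alpha_1,\alpha_2<0$, \ $0<\alpha_1,\alpha_2\le2$ and $\alpha_1,\alpha_2>2$ listed in \cite{HZZ23}. It also covers the pairs with one exponent equal to $2$ and the other larger.

For exponents of opposite signs we obtain their quantitative form of the inequality of Russell and Sun.

\begin{cor}[{\cite[Theorem 2.2]{HZZ23}}]\label{cor-2}
Let $|\rho|<1$ and $-1<\alpha_1<0<\alpha_2$, and read $0\cdot\infty$ as $0$.

(i) If $\alpha_2\le2$, then
$\ \kappa\,m_{\alpha_1+\alpha_2-2}\le\Delta\le\kappa\,m_{\alpha_1}m_{\alpha_2}\le0$.

(ii) If $\alpha_2>2$, then
$\ \kappa\,m_{\alpha_1}m_{\alpha_2}\le\Delta\le\kappa\,m_{\alpha_1+\alpha_2-2}\le0$.
\end{cor}

In \cite[Theorem 2.2]{HZZ23}, the constant $m_{\alpha_1+\alpha_2-2}$ is written as
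$$
m_{\alpha_1}m_{\alpha_2}\;{}_2F_1\left(1-\tfrac{\alpha_1}{2},1-\tfrac{\alpha_2}{2};\tfrac32;1\right).
$$
Both expressions are $+\infty$ when $\alpha_1+\alpha_2\le1$. Otherwise they agree by \eqref{ms} and Gauss's formula ${}_2F_1(u,v;w;1)=\frac{\Gamma(w)\Gamma(w-u-v)}{\Gamma(w-u)\Gamma(w-v)}$, valid for $w>\max\{u+v,0\}$ \cite[Theorem 2.2.2]{AAR99}. This formula serves only to match the notation and is not used in the proofs.

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Write $a=\alpha_1$, $b=\alpha_2$, $p=a-2$, $q=b-2$ and $Q=(0,\infty)^2$. After scaling, and changing the sign of $X_2$ if necessary, we have $\sigma_1=\sigma_2=1$ and $0<\rho<1$.

\medskip
\noindent{\bf Step 1: An auxiliary density.} For $0\le r\le\rho$, let
$$
\varphi_r(x,y):=\frac{1}{2\pi\sqrt{1-r^2}}\exp\left(-\frac{x^2-2rxy+y^2}{2(1-r^2)}\right),
\qquad
k_r^\pm(x,y):=2\left[\varphi_r(x,y)\pm\varphi_r(x,-y)\right].
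$$
With $c=r/(1-r^2)$, and with $w(x)$ a positive multiple of $e^{-x^2/(2(1-r^2))}$, we have
\begin{equation}\label{k}
k_r^+(x,y)=w(x)w(y)\cosh(cxy),\qquad k_r^-(x,y)=w(x)w(y)\sinh(cxy).
\end{equation}
For $r>0$, the function $h(x,y):=xy\,k_r^-(x,y)/r$ is positive and symmetric on $Q$. Under $\varphi_r$, the conditional mean of $y$ given $x$ is $rx$, so
$$
\int_0^\infty h(x,y)\,dy=\frac{2x}{r}\int_{-\infty}^{\infty}y\,\varphi_r(x,y)\,dy=2x^2\varphi(x).
$$
Hence $h$ is a probability density on $Q$. A pair $(U,V)=(U_r,V_r)$ with this density has the same law as $(V,U)$, and
\begin{equation}\label{marg}
\E[U^s]=\E[V^s]=m_{s+2},\qquad s\in\mathbb R.
\end{equation}

\noindent{\bf Step 2: Integration by parts.} Put $M(r):=\int_Qx^ay^bk_r^+\,dx\,dy$, so that $\Delta=M(\rho)-M(0)$. We have $\partial_r\varphi_r=\partial_x\partial_y\varphi_r$, since both operations multiply the Fourier transform $e^{-(s^2+2rst+t^2)/2}$ by $-st$. The reflection $y\mapsto-y$ changes the sign of $\partial_y$, and so $\partial_rk_r^+=\partial_x\partial_yk_r^-$. Integrating by parts in $x$ and then in $y$, we get for $r>0$
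\begin{equation}\label{der}
M'(r)=\int_Qx^ay^b\,\partial_x\partial_yk_r^-\,dx\,dy
=ab\int_Qx^{a-1}y^{b-1}k_r^-\,dx\,dy=ab\,r\,\E[U_r^pV_r^q].
\end{equation}

To justify this, note that the exponent in $\varphi_r$ is at most $-(x^2+y^2)/(2+2\rho)$, and that \eqref{k} gives $0\le k_r^-\le cxy\,k_r^+$ and $\partial_yk_r^-=cx\,k_r^+-y\,k_r^-/(1-r^2)$ on $Q$. Therefore
$$
\partial_x\partial_yk_r^-,\qquad x^{-1}\partial_yk_r^-,\qquad (xy)^{-1}k_r^-
$$
are all $O(e^{-(x^2+y^2)/4})$ on $Q$, uniformly in $r\in[0,\rho]$. As $a,b>-1$, every integrand above has an integrable majorant independent of $r$. The boundary terms vanish at infinity, and also on the axes, where they are $O(x^{a+1})$ and $O(y^{b+1})$.

Integrating \eqref{der} over $(0,\rho)$ gives $\Delta=\kappa\theta$, where
\begin{equation}\label{theta}
\theta:=\frac{2}{\rho^2}\int_0^\rho\E[U_r^pV_r^q]\,r\,dr<\infty .
\end{equation}
Since $\theta$ is an average of the numbers $\E[U_r^pV_r^q]$, it suffices to bound each of them.

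\medskip
\noindent{\bf Step 3: Two symmetrizations.} Fix $r\in(0,\rho]$. Expanding the products, and using \eqref{marg} and the symmetry of $h$, we find
\begin{align}
2\left(m_{a+b-2}-\E[U^pV^q]\right)&=\E\left[(U^p-V^p)(U^q-V^q)\right],\label{sym1}\\
4\left(\E[U^pV^q]-m_am_b\right)&=\int_{Q\times Q}(x^p-u^p)(y^q-v^q)\,D\;dx\,dy\,du\,dv,\label{sym2}
\end{align}
where $D:=h(x,y)h(u,v)-h(x,v)h(u,y)$. The only term that can be infinite is $m_{a+b-2}$, and in that case both sides of \eqref{sym1} are $+\infty$.

By \eqref{k}, with $z=cxy>0$,
$$
\partial_x\partial_y\log h=c\,\frac{\sinh z\cosh z-z}{\sinh^2z}>0.
$$
Integrating this over the rectangle with opposite corners $(u,v)$ and $(x,y)$ shows that $D$ has the sign of $(x-u)(y-v)$. Also, $x^p-u^p$ has the sign of $p(x-u)$, and likewise for $q$. Thus the integrands in both \eqref{sym1} and \eqref{sym2} are nonnegative if $pq\ge0$ and nonpositive if $pq<0$. In the first case
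$$
m_am_b\le\E[U^pV^q]\le m_{a+b-2},
$$
and in the second case both inequalities are reversed. By \eqref{theta}, this proves \eqref{same} and \eqref{mixed}. \hfill$\Box$

\subsection{Proofs of Corollaries \ref{cor-1} and \ref{cor-2}}

Both statements are trivial for $\rho=0$, so let $\rho\neq0$. In Corollary \ref{cor-1} we have $\kappa>0$. By \eqref{ms}, the two values of $f$ are $\kappa\,m_{\alpha_1}m_{\alpha_2}$ and $\kappa\,m_{\alpha_1+\alpha_2-2}$, so the claim follows from the lower bounds in \eqref{same} and \eqref{mixed}. In Corollary \ref{cor-2} we have $\kappa<0$ and $\alpha_1<2$. Multiplying \eqref{same} by $\kappa$ gives (i), and multiplying \eqref{mixed} by $\kappa$ gives (ii). \hfill$\Box$

\section{Remarks}

\begin{rem}\rm
As in \cite[Remarks 4.1 and 4.2]{HZZ23}, the bounds extend to $|\rho|=1$ when $a+b>-1$, where $a=\alpha_1$ and $b=\alpha_2$. It is enough to check that $M(r)\to m_{a+b}$ as $r\uparrow1$. Let $Z'$ be an independent copy of $Z$ and let $Y_r=rZ+\sqrt{1-r^2}Z'$. Then $M(r)$ is the mean of $|Z|^a|Y_r|^b$, which tends to $|Z|^{a+b}$ almost surely. By symmetry, suppose that $a\le b$. If $b\ge0$, these variables are dominated by the integrable variable $|Z|^a(|Z|+|Z'|)^b$. If $b<0$, they are at most $|Z|^{a+b}+|Y_r|^{a+b}$, and so are uniformly integrable because each $Y_r$ is standard Gaussian. In both cases the means converge.
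\end{rem}

\begin{rem}\label{rem-compare}\rm
Formula \eqref{theta} is a probabilistic counterpart of the integral of ${}_2F_1(1-\frac{\alpha_1}{2},1-\frac{\alpha_2}{2};\frac32;\cdot)$ in \cite{HZZ23}. There the integrand is estimated by following it as the correlation varies, while Step 3 estimates it at a fixed correlation. This also explains the two constants: they are the values that $\E[U^pV^q]$ would take if $V$ were independent of $U$, or equal to $U$.

The average of $e^{z\omega_1}$ over unit vectors $\omega\in\mathbb R^3$ is $\sinh z/z$. Hence $U_r$ and $V_r$ are distributed as the lengths of two standard Gaussian vectors in $\mathbb R^3$ with cross-covariance $rI$. So \eqref{der} is an instance of the passage from one to three degrees of freedom in Royen's proof of the Gaussian correlation inequality \cite{R14} (see also \cite{LM15}). Our proof does not rely on this description.
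\end{rem}

\begin{rem}\rm
The argument is not special to powers. Let $\sigma_1=\sigma_2=1$ and $|\rho|<1$, and let $\Phi,\Psi\in C^1[0,\infty)$ have monotone derivatives of at most polynomial growth. With $\Phi(x^2)\Psi(y^2)$ in place of $x^ay^b$, formula \eqref{der} becomes $M'(r)=4r\,\E[\Phi'(U_r^2)\Psi'(V_r^2)]$. The sign argument in Step 3 uses only that $x^p$ and $y^q$ are monotone. Therefore the covariance of $\Phi(X_1^2)$ and $\Psi(X_2^2)$ lies between
$$
2\rho^2\,\E[Z^2\Phi'(Z^2)]\,\E[Z^2\Psi'(Z^2)]
\qquad\text{and}\qquad
2\rho^2\,\E[Z^2\Phi'(Z^2)\Psi'(Z^2)].
$$
\end{rem}

\end{document}
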